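# Tail sums beyond the bulk edge: the constants for every β and the exact range of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian and Laguerre ensembles with any $\beta>0$, we express the limiting mean of the $q$th power tail sum of eigenvalues beyond the upper edge as a moment of one Brownian excursion functional. The limiting expected number $c_0(\beta)$ of such eigenvalues satisfies
$$c_0(\beta)=\frac1{3\beta}-\frac16+\frac2\beta\,c_0(4/\beta),$$
and the last term is below $0.0029$ for all $\beta\le1$. For real sample covariance matrices with i.i.d. standardized entries $\xi$, the mean tail sum has its Gaussian asymptotics if and only if $t^{4-2q/3}\,\mathbb E[|\xi|^{2q};|\xi|>t]\to0$. These results answer two questions of Johnstone.

## 1 Introduction

This note concerns the few eigenvalues of a noise matrix that land to the right of the limiting spectrum. They matter in covariance estimation, where a shrinkage rule treats each of them as if it carried signal (Donoho, Gavish and Johnstone, 2018). Section 4 returns to this point.

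Let $X$ be an $N\times n$ matrix with i.i.d. real entries of mean zero and variance one, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $n^{-1}XX^\top$. Throughout, $N\le n$ and $\gamma_N=N/n\to\gamma\in(0,1]$. Put $\lambda(c)=(1+\sqrt c)^2$ and $\lambda_+=\lambda(\gamma_N)$. The tail sums are
$$T_N=\sum_{i=1}^N(\lambda_i-\lambda_+)_+^q,\qquad q\ge0,$$
where $t_+^0=1\{t>0\}$. For Gaussian entries, Johnstone (2018) showed that $N^{2q/3}\mathbb ET_N$ converges, and he did the same for the Gaussian unitary ensemble (GUE). At $q=0$ his two limits are
$$c_0(1)=\frac1{6\sqrt3\pi}+\frac5{36}\approx0.1695,\qquad c_0(2)=\frac1{6\sqrt3\pi}\approx0.0306. \tag{1}$$
He asked for the constant at other values of $\beta$, and whether the constants persist for non-Gaussian entries.

For general $\beta$, Ramírez, Rider and Virág (2011) constructed the limiting Airy$_\beta$ process, and Gorin and Shkolnikov (2018) found the Laplace transform of its mean measure. For even integer $\beta$ the mean density is a $\beta$-fold integral (Desrosiers and Forrester, 2006). For every $\beta$, the expected number of points above $s$ is known asymptotically as $s\to+\infty$ (Forrester, 2012) and as $s\to-\infty$ (Nikeghbali, 2026, proving a prediction of Gorin and Zhang, 2026). Johnstone's question concerns $s=0$, which neither expansion reaches.

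On the side of universality, Ding and Yang (2018), following Lee and Yin (2014), proved that $\lambda_1$ has the Tracy–Widom limit exactly when $t^4\mathbb P(|X_{11}|>t)\to0$. Schnelli and Xu (2023) compared smoothed eigenvalue counts with their Gaussian versions when all moments are finite. Convergence in distribution does not control $\mathbb ET_N$, and for every $q>0$ the Ding–Yang condition turns out to be too weak.

Theorem 1 gives the constants for all $\beta>0$ and $q\ge0$, together with the reflection formula in the abstract. Theorem 2 replaces the Gaussian assumption in each part of Johnstone's Wishart theorem by a necessary and sufficient condition.

## 2 The β-ensemble case

Fix $\beta>0$. The Gaussian and Laguerre ensembles have joint densities proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ times, respectively,
$$\prod_i e^{-\beta N\lambda_i^2/4}\qquad\text{and}\qquad\prod_i\lambda_i^{\beta(n-N+1)/2-1}e^{-\beta n\lambda_i/2}\,1\{\lambda_i>0\}.$$
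The first is GUE when $\beta=2$, and the second is the real Wishart ensemble when $\beta=1$. In the Gaussian case put $\lambda_+=2$ and $\tau=1$. In the Laguerre case put $\lambda_+=\lambda(\gamma_N)$ and $\tau=\sqrt\gamma(1+\sqrt\gamma)^{4/3}$. Set
$$x_i=N^{2/3}(\lambda_i-\lambda_+)/\tau .$$
By Ramírez, Rider and Virág (2011, Theorems 1.1 and 1.4), $(x_1,\dots,x_k)$ converges in law to $(a_1,\dots,a_k)$ for each $k$. Here $-a_1<-a_2<\cdots$ are the Dirichlet eigenvalues of $-d^2/dy^2+y+2\beta^{-1/2}W'(y)$ on $(0,\infty)$, with $W'$ white noise. Define
$$c_q(\beta,s)=\mathbb E\sum_i(a_i-s)_+^q,\qquad c_q(\beta)=c_q(\beta,0).$$

Let $\mathbf e$ be a standard Brownian excursion on $[0,1]$, with occupation density $l$, and put
$$A=\int_0^1\mathbf e(t)\,dt,\qquad B=\frac12\int_0^\infty l(y)^2\,dy,\qquad Y_\beta=\sqrt2\Big(\frac2\beta B-A\Big).$$
Let $S$ be an independent positive stable variable with $\mathbb Ee^{-wS}=e^{-w^{2/3}}$.

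**Theorem 1.** *Let $\beta>0$ and $q\ge0$. Put $p=1+2q/3$ and $\kappa_q=\Gamma(q+1)/\{3\sqrt\pi\,\Gamma(p+1)\}$.*

*(a) In both ensembles, if $s_N\to s\in\mathbb R$, then $\mathbb E\sum_i(x_i-s_N)_+^q\to c_q(\beta,s)<\infty$.*

*(b) For $s\ge0$,*
$$c_q(\beta,s)=\kappa_q\,\mathbb E\,(Y_\beta-s^{3/2}S)_+^p. \tag{2}$$
*In particular,*
$$\mathbb ET_N\sim\kappa_q\,\mathbb E(Y_\beta)_+^p\;\tau^qN^{-2q/3},\qquad c_0(\beta)=\frac{\mathbb E(Y_\beta)_+}{3\sqrt\pi}.$$
*The constant $c_q(\beta)$ is positive and strictly decreasing in $\beta$.*

*(c) If $p$ is an integer, then $c_q(\beta)+(-2/\beta)^pc_q(4/\beta)=\kappa_q\mathbb EY_\beta^p$, which is a polynomial in $1/\beta$. In particular,*
$$c_0(\beta)=\frac1{3\beta}-\frac16+\frac2\beta\,c_0(4/\beta). \tag{3}$$
*The last term of (3) increases with $\beta$. It is $O(e^{-c/\beta})$ as $\beta\to0$, for some $c>0$, and for $\beta\le1$ it is at most $1/(6\sqrt3\pi)-1/36<0.0029$.*

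The new content is in (b) and (c). Statements close to (a) are known: see Gorin and Shkolnikov (2018) and Section 2 of arXiv:2612.41254 for the Gaussian ensemble, and Ledoux and Rider (2010) and Baslingker (2026) for tail bounds. We include a proof of (a) covering both ensembles and all $\beta$, by the quadratic form method of Ramírez, Rider and Virág. Below, $c$ and $C$ are positive constants independent of $N$.

**Lemma 1.** *For each $R>0$, every moment of $\nu_R=\#\{i:x_i>-R\}$ and of $(x_1)_+$ is bounded in $N$.*

*Proof.* By Dumitriu and Edelman (2002), the $\lambda_i$ are the eigenvalues of a symmetric tridiagonal matrix $J$ with diagonal $d_k$ and off-diagonal $b_k$, built from independent variables as follows.

- In the Gaussian case, $d_k=\mathrm N(0,2)/\sqrt{\beta N}$ and $b_k=\chi_{\beta(N-k)}/\sqrt{\beta N}$.
- In the Laguerre case, $d_k=f_k^2+g_{k-1}^2$ and $b_k=f_kg_k$, where $f_k=\chi_{\beta(n-k+1)}/\sqrt{\beta n}$, $g_k=\chi_{\beta(N-k)}/\sqrt{\beta n}$ and $g_0=0$.

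With $b_0=b_N=0$ and $U_k=d_k+b_{k-1}+b_k$,
$$v^\top Jv=\sum_kU_kv_k^2-\sum_kb_k(v_{k+1}-v_k)^2 .$$
Since $\mathbb E\chi_a\le\sqrt a$, we have $\mathbb EU_k\le\lambda_+-c(k-1)/N$. The centred moments of $\chi_a$ are bounded uniformly in $a$. So the 1-dependent variables $\zeta_k=U_k-\mathbb EU_k$ are $O(N^{-1/2})$ in every $L^m$.

Outside an event whose probability decays faster than any power of $N$, we therefore have $b_k\ge c$ for $k\le3N/4$ and $U_k\le\lambda_+-c$ for $k>N/2$. That event can be ignored, because $\nu_R\le N$ and the moments of $\|J\|$ grow at most polynomially.

Let $L=\lceil N^{1/3}\rceil$. Form the blocks $I_j=(jL,(j+1)L]$ for $0\le j\le N/(2L)$, and put
$$M_j=L\max_{k\in I_j}\Big|\sum_{jL<i\le k}\zeta_i\Big|.$$
The Doob and Marcinkiewicz–Zygmund inequalities, applied to odd and even indices separately, bound every moment of $M_j$ uniformly in $j$ and $N$. For a vector $v$ on $I_j$, with vector of successive differences $\nabla v$, summation by parts gives
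$$\Big|\sum_{k\in I_j}\zeta_kv_k^2\Big|\le\frac{M_j}L\Big(\frac{\|v\|^2}L+4\|v\|\,\|\nabla v\|\Big).$$

Delete from $v^\top Jv$ all difference terms that do not lie within one block. This increases the form. Indices outside the blocks then give only eigenvalues at most $\lambda_+-c$. On $I_j$, the form of $J-\lambda_+$ is at most
$$L^{-2}\{C(1+M_j^2)-cj\}\|v\|^2-c\|\nabla v\|^2 .$$
The form $\|\nabla v\|^2$ has eigenvalues $4\sin^2(\pi k/2L)\ge4k^2/L^2$, $0\le k<L$. By the min–max principle, the $x_i$ above $-R$ are dominated, in order, by the numbers $C(1+M_j^2)-cj-ck^2$ with $j,k\ge0$. Hence
$$\nu_R+(x_1)_+\le C\sum_j(1+M_j^2)\,1\{j\le C(1+M_j^2)\}\le C\sum_j\frac{(1+M_j^2)^3}{(1+j)^2}.$$
Minkowski's inequality finishes the proof. ∎

It is known that $A$ and $B$ have the same law, with mean $\sqrt{\pi/8}$; see Janson (2007). We need a joint version, which is the continuum form of the symmetry of the $q,t$-Catalan numbers.

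**Lemma 2.** *The pairs $(A,B)$ and $(B,A)$ have the same law.*

*Proof.* List the non-root vertices of a uniform plane tree with $m$ edges in depth-first order, and let $h_i+1$ be the depth of the $i$th. Then $(h_i)$ is the area sequence of a uniform Dyck path. Put
$$\mathrm{area}=\sum_ih_i,\qquad\mathrm{dinv}=\#\{i<j:h_i-h_j\in\{0,1\}\}.$$
The pair $(\mathrm{area},\mathrm{dinv})$ is exchangeable (Garsia and Haglund, 2002; see Haglund, 2008, Chapter 3).

Let $P_k=\#\{i:h_i=k\}$. The subword of $(h_i)$ formed by the letters $k$ and $k+1$ records the offspring numbers in one generation. Given $(P_k)$, these subwords are therefore independent, and each is uniform among the arrangements that begin with $k$. The number of pairs in which $k+1$ precedes $k$ is thus a Mann–Whitney statistic with sample sizes $P_k-1$ and $P_{k+1}$. So the conditional mean and variance of dinv are
$$\frac12\sum_k(P_k-1)(P_k+P_{k+1})\qquad\text{and}\qquad\frac1{12}\sum_k(P_k-1)P_{k+1}(P_k+P_{k+1}).$$

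By Drmota and Gittenberger (1997), $m^{-1/2}P_{\lfloor y\sqrt m\rfloor}$ converges in law, locally uniformly in $y$, to $2^{-1/2}l(y/\sqrt2)$. The height of the tree is $O_P(\sqrt m)$. The conditional variance is therefore $O_P(m^2)$, and $m^{-3/2}(\mathrm{area},\mathrm{dinv})$ converges in law to $\sqrt2(A,B)$. Exchangeability passes to the limit. ∎

*Proof of Theorem 1.* (a) Write $W'$ as $G\sqrt2e^{-y}$ plus an independent remainder, with $G$ standard normal. By the min–max principle each $a_i$ is strictly decreasing in $G$, so its law has no atoms. Hence $\sum_{i\le k}(x_i-s_N)_+^q$ converges in law for fixed $k$, and by Lemma 1 its mean converges too. For $R>|s|$ and large $N$, the remaining terms total at most $(x_1-s_N)_+^q\,\nu_R1\{\nu_R>k\}$. By Lemma 1, the mean of this is $O(1/k)$ uniformly in $N$.

(b) Proposition 2.14 of Gorin and Shkolnikov (2018), with their $T=2z$, states that for $z>0$,
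$$\mathcal L(z):=\mathbb E\sum_ie^{za_i}=\frac1{2\sqrt\pi}\,z^{-3/2}\,\mathbb E\exp(z^{3/2}Y_\beta). \tag{4}$$
Since $A\le\max\mathbf e$ and $B$ has the law of $A$, the variable $Y_\beta$ has sub-Gaussian tails. So (4) extends analytically to $\operatorname{Re}z>0$, and $|\mathcal L(z)|\le Ce^{C|z|^3}$ on $\operatorname{Re}z\ge1$.

Take $q>0$ first. The absolutely convergent integral
$$t_+^q=\frac{\Gamma(q+1)}{2\pi i}\int_{1+i\mathbb R}e^{zt}z^{-q-1}dz \tag{5}$$
and Fubini's theorem give
$$c_q(\beta,s)=\frac{\Gamma(q+1)}{2\pi i}\int_{1+i\mathbb R}\mathcal L(z)e^{-sz}z^{-q-1}dz. \tag{6}$$
We cannot yet exchange this integral with the expectation over $Y_\beta$, because $\operatorname{Re}z^{3/2}\to-\infty$ along the line. We first move to the curve
$$\mathcal C=\{(1+iy)^{2/3}:y\in\mathbb R\}.$$
It passes through $1$, is asymptotic to the rays $\arg z=\pm\pi/3$, and lies in $\operatorname{Re}z\ge1$ by concavity of $\log\cos$.

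On the line, $|\mathcal L|\le\mathcal L(1)$ by the definition of $\mathcal L$. On $\mathcal C$ the same bound follows from the right side of (4), since $\operatorname{Re}z^{3/2}=1$ and $|z|\ge1$ there.

The bound also holds between the two contours, by the following Phragmén–Lindelöf argument. In the upper part of that region, $|\arg z-5\pi/12|\le\pi/12+o(1)$ as $|z|\to\infty$. So for $\epsilon>0$ the function
$$\mathcal L(z)\exp\{-\epsilon(ze^{-5\pi i/12})^4\}$$
tends to zero at infinity, and on the boundary its modulus is at most $e^{C\epsilon}\mathcal L(1)$. Apply the maximum principle and let $\epsilon\downarrow0$. The lower part follows by conjugation.

For $s\ge0$, the integrand in (6) is thus $O(|z|^{-q-1})$ between the contours, and we may replace the line by $\mathcal C$. Substitute $w=z^{3/2}$ and use $e^{-sw^{2/3}}=\mathbb Ee^{-ws^{3/2}S}$. This gives
$$c_q(\beta,s)=\frac{\Gamma(q+1)}{3\sqrt\pi}\cdot\frac1{2\pi i}\int_{1+i\mathbb R}\mathbb E\,e^{w(Y_\beta-s^{3/2}S)}\,w^{-p-1}dw .$$
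Now Fubini's theorem applies, and (5) with $p$ in place of $q$ yields (2). Dominated convergence as $q\downarrow0$ gives the case $q=0$.

The excursion spends at least half its time below height $2A$. By the Cauchy–Schwarz inequality, $1/4\le2A\int l^2$, that is,
$$AB\ge1/16. \tag{7}$$
So $Y_\beta>0$ on the event $A^2<1/(8\beta)$, which has positive probability. Since $Y_\beta$ is strictly decreasing in $\beta$, the last assertion of (b) follows.

(c) By Lemma 2, $-Y_\beta$ has the law of $(2/\beta)Y_{4/\beta}$. For integer $p$ we have $y^p=y_+^p+(-1)^p(-y)_+^p$, and the first identity follows from (2). Formula (3) is the case $p=1$, because $\mathbb EY_\beta=(2/\beta-1)\sqrt\pi/2$.

The last term of (3) equals $\mathbb E(-Y_\beta)_+/(3\sqrt\pi)$, so it increases with $\beta$. Its value at $\beta=1$ follows from (1). Finally, (7) shows that $Y_\beta>0$ forces $B^2>\beta/32$. Hence $c_0(\beta)\le Ce^{-c\beta}$ for $\beta\ge1$, and applying this at $4/\beta$ gives the stated decay. ∎

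**Table 1.** The limiting expected number of eigenvalues beyond the edge, from (1) and Theorem 1(c).

| $\beta$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $c_0(\beta)$ | in $(1.1666,\,1.1696)$ | in $(0.5,\,0.5029)$ | $0.169518$ | $0.030629$ | $0.001426$ |

**Remarks.** 1. Gorin and Shkolnikov (2018, Corollary 2.15) showed that $A-B\sim\mathrm N(0,1/12)$. Thus $Y_2\sim\mathrm N(0,1/6)$, and (2) with the duplication formula returns Johnstone's GUE constant
$$c_q(2)=\frac{2\Gamma(q+1)}{\sqrt\pi\,12^{(2q+9)/6}\,\Gamma((2q+9)/6)}.$$

2. Formula (3) says that $\sqrt\beta\,\{c_0(\beta)+1/6\}$ is unchanged by $\beta\mapsto4/\beta$. A duality of this kind is familiar for polynomial moments of the finite ensembles (Dumitriu and Edelman, 2006), where it also changes the sign of $N$. Here it relates the eigenvalue counts of two actual ensembles.

3. By (b) and (c), $c_0(\beta)<1$ exactly when $\beta$ exceeds a threshold lying between $0.2857$ and $0.2865$.

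## 3 The real sample covariance case

Now let the entries of $X$ be i.i.d. copies of a fixed real variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Let $n$ run through all large integers, with $N=N(n)$. Define $\lambda_+$, $\tau$ and $x_i$ as in the Laguerre case, and put
$$m_q(t)=\mathbb E\big[|\xi|^{2q};\,|\xi|>t\big].$$
A *continuous bulk shrinker* is a jointly continuous function $\eta(\lambda,c)$ that equals $1$ for $\lambda\le\lambda(c)$ and satisfies $0\le\eta\le C(1+\lambda)$.

**Theorem 2.** *(a) Let $q>0$. The convergence*
$$\mathbb E\sum_i|\eta(\lambda_i,\hat\gamma_N)-1|^q\to0$$
*holds for every continuous bulk shrinker and every deterministic sequence $\hat\gamma_N=\gamma_N+O(N^{-2/3})$ if and only if*
$$t^{4-2q}\,m_q(t)\to0\qquad(t\to\infty). \tag{8}$$

*(b) Let $q\ge0$. Then $\mathbb ET_N\sim c_q(1)\,\tau^qN^{-2q/3}$ if and only if*
$$t^{4-2q/3}\,m_q(t)\to0\qquad(t\to\infty). \tag{9}$$
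*Under (9), whenever $s_N\to s\in\mathbb R$,*
$$\mathbb E\sum_i(x_i-s_N)_+^q\to c_q(1,s). \tag{10}$$

*(c) In particular, the expected number of eigenvalues above $\lambda_+$ tends to $1/(6\sqrt3\pi)+5/36$ if and only if $t^4\mathbb P(|\xi|>t)\to0$.*

**Remarks.** 1. For $q<6$, condition (9) is equivalent to $\mathbb P(|\xi|>t)=o(t^{-4-4q/3})$. For $q\ge6$ it is equivalent to $\mathbb E|\xi|^{2q}<\infty$. Likewise, (8) means $\mathbb P(|\xi|>t)=o(t^{-4})$ when $q<2$, and $\mathbb E|\xi|^{2q}<\infty$ when $q\ge2$.

2. Standardized Student $t_5$ entries give the Tracy–Widom limit. Their mean tail sums have the Gaussian asymptotics only for $q<3/4$.

3. Formula (10) covers the shifted thresholds $\lambda(\hat\gamma_N)$ that Johnstone allows.

We first treat truncated entries, and then restore the large ones by a Schur complement argument. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. For any matrix $Z$, let $\sigma_i(Z)$ be the singular values of $n^{-1/2}Z$ in decreasing order, and put $\mathcal N_Z(u)=\#\{i:\sigma_i(Z)>u\}$. Fix
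$$\epsilon=\frac{0.01}{4+4q/3},\qquad\omega=n^{-0.7}.$$

### Truncated entries

Call an $N\times n$ matrix $Z$ *regular* if its entries are i.i.d., with a law that may depend on $n$, and
$$\mathbb EZ_{11}=0,\quad\mathbb EZ_{11}^2=1,\quad\mathbb E|Z_{11}|^3\le C,\quad\mathbb EZ_{11}^4\le C\log n,\quad|Z_{11}|\le Cn^{1/2-\epsilon}.$$
For $z=y+i\omega$ with $|y-\lambda_+|\le n^{-0.65}$, let
$$G(z)=\begin{pmatrix}-I&n^{-1/2}Z\\n^{-1/2}Z^\top&-zI\end{pmatrix}^{-1}.$$
Always $\|G\|\le C/\omega$. The deterministic Marchenko–Pastur approximation $\Pi(z)$ to $G$ is diagonal, and is scalar on each of the two blocks. In this range of $z$, $\Pi=O(1)$ and $\operatorname{Im}\Pi=O(n^{-0.3})$.

We use three published estimates. Each holds w.o.p. for every fixed $\delta>0$.

- For regular or standard Gaussian $Z$,
$$\sigma_1(Z)^2\le\lambda_++n^{-2/3+\delta},\qquad\sigma_j(Z)^2\le\lambda_+-c(j/n)^{2/3}\quad(j\ge n^\delta). \tag{11}$$
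This follows from the large support rigidity theorem of Ding and Yang (2018, Theorem 3.14 in the arXiv text). It places $\sigma_j(Z)^2$ within $n^{-2/3+\delta}j^{-1/3}$ of its Marchenko–Pastur quantile for $j\le cn$.
- For regular $Z$, their Lemma 3.11 gives
$$\max_{a,b}|G_{ab}-\Pi_{ab}|\le n^{\delta-\epsilon}. \tag{12}$$
- If the entries are standardized and all their moments are bounded uniformly in $n$, then for deterministic unit vectors $v,v'$,
$$|v^\top(G-\Pi)v'|\le n^{\delta-0.3}. \tag{13}$$
See Knowles and Yin (2017, Theorem 3.6), or Schnelli and Xu (2023, Theorem 2.3).

**Lemma 3.** *For regular $Z$, (10) holds with every exponent $q\ge0$.*

*Proof.* We use a Green function comparison, with the interpolation by mixtures of Knowles and Yin (2017). Choose $\delta>0$ with $(4+4q)\delta<\epsilon$, and put $y_*=\lambda_++2n^{-2/3+\delta}$. For $\lambda_+-Cn^{-2/3}\le y\le y_*$, define the smoothed count
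$$\Phi_y(Z)=\frac1\pi\int_y^{y_*}\operatorname{Im}\operatorname{tr}(n^{-1}Z^\top Z-t-i\omega)^{-1}dt .$$
Let $\partial$ denote differentiation in one scaled entry $h=n^{-1/2}Z_{i\mu}$. Since $\det G^{-1}=\pm\det(n^{-1}Z^\top Z-z)$,
$$\partial\Phi_y=\frac2\pi\operatorname{Im}\{G_{i\mu}(y+i\omega)-G_{i\mu}(y_*+i\omega)\},\qquad\partial G_{ab}=-G_{ai}G_{\mu b}-G_{a\mu}G_{ib}.$$
Thus $\partial^4\Phi_y$ is the imaginary part of a real polynomial in entries of $G$. By (12) or (13), it is $O(n^{\delta-\epsilon})$ w.o.p. The resolvent identity shows that this bound holds simultaneously for all values $|h|\le Cn^{-\epsilon}$ of the chosen entry. The derivatives also have deterministic polynomial bounds, so exceptional events, and larger Gaussian values of $h$, are negligible in expectation.

Give the entries the law $t\nu_1+(1-t)\nu_0$. The $t$-derivative of $\mathbb E\Phi_y$ is a sum over the $Nn$ positions. Each term is the change in expectation when the law at that position is switched from $\nu_0$ to $\nu_1$. We expand each term about $h=0$, with a fourth order remainder.

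First compare the law of $Z_{11}$ with the two-point law that has the same first three moments. The atoms of that law are the roots of $x^2-(\mathbb EZ_{11}^3)x-1$, so they are bounded. Only the remainders survive, and their total is $O(n^{\delta-\epsilon}\log n)$.

Next compare the two-point law with the normal law. There is now a further term, a bounded multiple of $n^{-3/2}\sum_{i,\mu}\mathbb E\,\partial^3\Phi_y|_{h=0}$. Restoring the actual value of $h$ in each summand costs $O(n^{\delta-\epsilon})$ in total. By (13), w.o.p.,
$$\partial^2G_{i\mu}=6G_{ii}G_{\mu\mu}G_{i\mu}+2G_{i\mu}^3=6\Pi_{ii}\Pi_{\mu\mu}G_{i\mu}+O(n^{2\delta-0.6}).$$
Also $\sum_{i,\mu}G_{i\mu}=O(n)$, by (13) with constant vectors on the two blocks. The further term is therefore $O(n^{2\delta-0.1}+n^{\delta-\epsilon})$. For a standard Gaussian matrix $Z^G$ we conclude that, uniformly in $y$,
$$|\mathbb E\Phi_y(Z)-\mathbb E\Phi_y(Z^G)|\le Cn^{-\epsilon/2}.$$

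To remove the smoothing, let $\omega'=n^{-0.68}$ and work on the event (11). Each eigenvalue $\lambda$ contributes a number in $[0,1]$ to $\Phi_y$. Unless $|\lambda-y|\le\omega'$, this number is $1\{\lambda>y\}+O(\omega/\omega')$. For the first $n^\delta$ eigenvalues these errors total $O(n^{\delta-0.02})$. The other eigenvalues together contribute at most
$$C\omega n^{-2/3+\delta}\sum_j(j/n)^{-4/3}=O(n^{\delta-1/30}).$$
Writing $F_Z(y)=\mathbb E\mathcal N_Z(\sqrt y)$, we obtain
$$F_{Z^G}(y+2\omega')-Cn^{-\epsilon/2}\le F_Z(y)\le F_{Z^G}(y-2\omega')+Cn^{-\epsilon/2}$$
for $-Cn^{-2/3}\le y-\lambda_+\le n^{-2/3+\delta}$.

Since $\omega'=o(n^{-2/3})$, Theorem 1(a) gives the case $q=0$. For $q>0$, put $y=\lambda_++\tau N^{-2/3}x$ and integrate against $q(x-s_N)^{q-1}dx$ over $x>s_N$. The error is $O(n^{q\delta-\epsilon/2})=o(1)$. Larger $y$ contribute $o(1)$ for both matrices, by (11) and polynomial moment bounds on their norms. ∎

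### Large entries

In this subsection assume $\mathbb P(|\xi|>t)=O(t^{-4})$. Following Lee and Yin (2014), call an entry *large* if its modulus exceeds $t_n=n^{1/2-\epsilon}$. Put $\pi_n=\mathbb P(|\xi|>t_n)$. The number $r$ of large entries is binomial with mean $O(n^{0.01})$, so $r\le n^{0.02}$ w.o.p. Let $\mathcal F$ be the $\sigma$-field generated by the positions and values of the large entries.

Form $X^\circ$ by replacing each large entry with an independent draw from the law of $\xi$ given $|\xi|\le t_n$. Then $X^\circ$ has i.i.d. entries and is independent of $\mathcal F$. Its entries have mean $O(t_n^{-3})$ and variance $1+O(t_n^{-2})$. Standardizing them gives a regular matrix $Z$, with
$$\sigma_i(X^\circ)=(1+O(n^{-0.9}))\,\sigma_i(Z)+O(n^{-0.9}).$$
So (11) and the conclusion of Lemma 3 hold for $X^\circ$.

When $r\le n^{0.02}$, choose by a fixed rule $r$ rows and $r$ columns whose intersection contains every large entry. Deleting them leaves a common submatrix $X'$ of $X$ and $X^\circ$. Let $\Theta(\cdot)$ denote the sum in (10), always with the original normalization, and set $\Theta(X')=0$ if $r>n^{0.02}$.

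Given $\mathcal F$, the matrix $X'$ has i.i.d. entries with the same law as those of $X^\circ$. Its edge differs from $\lambda_+$ by $O(r/n)=o(n^{-2/3})$. Lemma 3 applies along any sequence of dimensions, and hence uniformly in $r\le n^{0.02}$. Together with interlacing, this gives
$$\Theta(X')\le\min\{\Theta(X),\Theta(X^\circ)\},\qquad\mathbb E\Theta(X')\to c_q(1,s). \tag{14}$$
The next two lemmas supply the matching upper bound.

**Lemma 4.** *Suppose $\mathbb P(|\xi|>t)=o(t^{-4-4q/3})$. Let $u_0=\sqrt{\lambda_+}-C_0n^{-2/3}$, with $C_0$ fixed. Uniformly in $u\ge u_0$,*
$$\mathbb E\mathcal N_X(u)\le\mathbb E\mathcal N_{X^\circ}(u-\omega)+o(n^{-2q/3}).$$

*Proof.* The hypothesis gives $\mathbb Er=O(n^{0.01-2q/3})$. Put $\theta=\sqrt\gamma/4$. Call a large entry *exceptional* if its modulus exceeds $\theta\sqrt n$, or if it shares a row or column with another large entry. The expected number of exceptional entries is at most
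$$n^2\,\mathbb P(|\xi|>\theta\sqrt n)+2n^3\pi_n^2=o(n^{-2q/3}).$$
Replace them by the corresponding entries of $X^\circ$, and call the result $\tilde X$. Changing one entry changes a singular value count by at most one, so it suffices to treat $\tilde X$. For the same reason, $\mathcal N_{\tilde X}(u)\le\mathcal N_{X^\circ}(u)+r$.

We shall show that, when $1\le r\le n^{0.02}$,
$$\mathbb P\big(\mathcal N_{\tilde X}(u)>\mathcal N_{X'}(u-\omega)\,\big|\,\mathcal F\big)\le Cn^{-1/4}. \tag{15}$$
This proves the lemma, because $\mathcal N_{X'}\le\mathcal N_{X^\circ}$ and the remaining error is at most $Cn^{-1/4}\mathbb Er+\mathbb E[r;r>n^{0.02}]=o(n^{-2q/3})$.

Condition on $\mathcal F$. After moving the $2r$ deleted indices to the front, the symmetrization of $\tilde X$ takes the form
$$H=n^{-1/2}\begin{pmatrix}0&\tilde X\\\tilde X^\top&0\end{pmatrix}\cong\begin{pmatrix}D&V^\top\\V&H'\end{pmatrix},$$
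where $H'$ is the symmetrization of $X'$. Let $g(y)=1\{y\le u-\omega\}/(u-y)$ and $Q=g(H')\ge0$. Take any $a\in\mathbb R^{2r}$, and any $b$ in the spectral subspace of $H'$ for $(-\infty,u-\omega]$. Completing the square in $b$ gives
$$\begin{pmatrix}a\\b\end{pmatrix}^{\!\top}(H-u)\begin{pmatrix}a\\b\end{pmatrix}\le\big(\|D\|+\|Q^{1/2}V\|^2-u\big)\|a\|^2 .$$
These vectors form a subspace of codimension $\mathcal N_{X'}(u-\omega)$. Since $u_0\to1+4\theta$, the min–max principle reduces (15) to showing that
$$\|D\|\le2\theta,\qquad\|Q^{1/2}V\|^2\le1+\theta \tag{16}$$
outside an event of probability $Cn^{-1/4}$.

The large entries of $\tilde X$ lie in distinct rows and columns, so $\sigma_1(\tilde X-X^\circ)\le\theta+n^{-\epsilon}$. The $r\times r$ corner of $n^{-1/2}X^\circ$ has expected squared Frobenius norm $O(r^2/n)$. This gives the first bound in (16).

For the second, we estimate the traces of the row and column blocks of $Q$. The row block has trace
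$$\sum_{j\le N-r}\tfrac12\{g(\sigma_j(X'))+g(-\sigma_j(X'))\},$$
and the column block has this trace plus $(n-N)/u$. The terms with $j\le n^{0.1}$ total at most $n^{0.1}/\omega=o(n)$. On the event (11), interlacing bounds each later term by
$$\frac{u_0}{u_0^2-\sigma_j(X^\circ)^2}\le C(n/j)^{2/3}.$$
So the terms with $n^{0.1}<j\le\rho n$ total $O(\rho^{1/3}n)$.

For $j>\rho n$ these bounds are $O_\rho(1)$, and we use the Marchenko–Pastur law $\mu_\gamma$. It approximates the empirical law of the $\sigma_j(X^\circ)^2$ to any fixed accuracy w.o.p. Indeed, $X-X^\circ$ has rank at most $r$, and changing one column moves the empirical distribution function by at most $1/N$, so McDiarmid's inequality applies. Now
$$\gamma\int\frac{1+\sqrt\gamma}{\lambda(\gamma)-y}\,\mu_\gamma(dy)=\sqrt\gamma,\qquad\frac{1-\gamma}{1+\sqrt\gamma}=1-\sqrt\gamma .$$
Taking $\rho$ small, we find that w.o.p. both block traces are at most $(1+\theta/3)n$. It follows that $\operatorname{tr}Q^2\le\omega^{-1}\operatorname{tr}Q\le Cn^{1.7}$.

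Let $\bar V$ be $V$ with the entries of $X^\circ$ replaced by those of $Z$. Since $\omega^{-1/2}t_n^{-3}\sqrt r\to0$, we have $\|Q^{1/2}V\|\le(1+o(1))\|Q^{1/2}\bar V\|+o(1)$. The columns of $\bar V$ are independent of each other and of $H'$. Each is supported on one block, where its entries are i.i.d. and centred, with variance $1/n$ and fourth moment $O(n^{-2}\log n)$.

Condition on an $H'$ that satisfies the trace bounds. The mean of $\bar V^\top Q\bar V$ is then diagonal, with entries at most $1+\theta/3$. Each of its $4r^2$ entries has variance at most
$$Cn^{-2}(\log n)\operatorname{tr}Q^2\le Cn^{-0.3}\log n .$$
Chebyshev's inequality for the Frobenius norm gives the second bound in (16), with failure probability $O(n^{-0.26}\log n)$. ∎

**Lemma 5.** *For $q>0$ there is a constant $K\ge9$ such that*
$$\mathbb E\sum_i\lambda_i^q\,1\{\lambda_i>K\}\le Cn^{2-q}m_q(\sqrt n)+O(n^{-q}).$$

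*Proof.* Let $R$ keep the entries of $X$ of modulus greater than $\sqrt n$, and be zero elsewhere. The matrix $X-R-X^\circ$ is supported on the large positions, and its entries are bounded by $2\sqrt n$. The probability that some row or column contains $k$ large positions is at most $2n(n\pi_n)^k\le2n^{1-k/2}$. Otherwise $\sigma_1(X-R-X^\circ)\le2k$, by the bound on row and column sums.

Also $\sigma_1(X^\circ)\le3$ w.o.p. Taking $k$ large and $\sqrt K=2(2k+3)$, we get
$$\mathbb P\big(\sigma_1(X-R)>\sqrt K/2\big)=O(n^{-3q-1}).$$
Always $\sigma_1(X-R)\le n$ and $\sigma_i(X)\le\sigma_i(R)+\sigma_1(X-R)$. So the expectation in the lemma is at most $C\,\mathbb E\sum_i\sigma_i(R)^{2q}+O(n^{-q})$.

If $R$ has $r_1$ nonzero entries, then
$$\sum_i\sigma_i(R)^{2q}\le n^{-q}r_1^{1+2q}\sum_{i,\mu}|R_{i\mu}|^{2q}.$$
Given a nonzero value of $R_{i\mu}$, the variable $r_1-1$ is binomial with bounded mean, and so has bounded moments. Taking expectations proves the lemma. ∎

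### Proof of Theorem 2

*Sufficiency in (b).* Condition (9) implies the hypothesis of Lemma 4, and (14) gives the lower bound in (10). For $q=0$, Lemmas 3 and 4 give the upper bound directly. For $q>0$, put $y_N=\lambda_++\tau s_NN^{-2/3}$. Then
$$\sum_i(\lambda_i-y_N)_+^q\le\int_{y_N}^Kq(y-y_N)^{q-1}\mathcal N_X(\sqrt y)\,dy+\sum_i\lambda_i^q1\{\lambda_i>K\}.$$
By Lemma 5 and (9), the last sum has mean $o(n^{-2q/3})$. By Lemma 4, the integral has mean at most
$$\mathbb E\sum_i\big(\sigma_i(X^\circ)^2-y_N+2\sqrt K\omega\big)_+^q+o(n^{-2q/3}).$$
Since $\omega=o(n^{-2/3})$, Lemma 3 for $X^\circ$ completes the proof of (10).

*Necessity in (b).* Let $M=\max|X_{i\mu}|$. We have $\lambda_1\ge M^2/n$ and $\lambda_+\le4$, so
$$T_N\ge\Delta_n:=\{M^2/(2n)\}^q\,1\{M>3\sqrt n\}\ge1\{M>3\sqrt n\}.$$
By assumption, $\mathbb ET_N$ tends to $0$ if $q>0$, and to $c_0(1)<1/2$ if $q=0$. So $\mathbb P(M\le3\sqrt n)\ge1/2$ for large $n$. Considering the event that exactly one entry exceeds $3\sqrt n$ in modulus, we get
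$$\mathbb E\Delta_n\ge c\,n^{2-q}m_q(3\sqrt n). \tag{17}$$
We also get $Nn\,\mathbb P(|\xi|>3\sqrt n)\le\log2$, and hence $\mathbb P(|\xi|>t)=O(t^{-4})$.

Thus (14) is available, with $s_N=0$. It shows that the nonnegative variable $\Theta(X)-\Theta(X')$ has mean tending to zero. Let $\mathcal E=\{\sigma_1(X^\circ)^2\le\lambda_+\}$, an event on which $\Theta(X')=0$. By Lemma 3 with exponent zero, $\mathbb P(\mathcal E)\ge1-c_0(1)-o(1)$. Moreover, $\mathcal E$ is independent of $\Delta_n$, which is $\mathcal F$-measurable. Therefore
$$\tau^{-q}N^{2q/3}\,\mathbb P(\mathcal E)\,\mathbb E\Delta_n\le\mathbb E\{\Theta(X)-\Theta(X')\}\to0 .$$
With (17), this gives $n^{2-q/3}m_q(3\sqrt n)\to0$. Since $m_q$ is monotone, (9) follows. Part (c) is the case $q=0$.

*Part (a).* Condition (8) implies $t^4\mathbb P(|\xi|>t)\to0$, so (10) holds with exponent zero. The expected number of eigenvalues above $\lambda(\hat\gamma_N)$ is then bounded. For each $\rho>0$, the expected number above $\lambda(\gamma)+\rho$ tends to zero, because $c_0(1,s)\to0$ as $s\to\infty$.

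Split the eigenvalues above $\lambda(\hat\gamma_N)$ into three ranges.

- Up to $\lambda(\gamma)+\rho$, joint continuity makes $|\eta-1|$ uniformly small when $\rho$ is small and $n$ is large.
- Between $\lambda(\gamma)+\rho$ and $K$, the function $|\eta-1|$ is bounded and the expected count tends to zero.
- Above $K$, the expected contribution tends to zero by Lemma 5 and (8).

This proves sufficiency. For necessity, take $\eta(\lambda,c)=1+(\lambda-\lambda(c))_+$ and $\hat\gamma_N=\gamma_N$. Then $\mathbb ET_N\to0$, so (17) holds and its left side tends to zero. This gives (8). ∎

## 4 Application to covariance estimation

Johnstone used his theorem to show that noise eigenvalues do not affect the asymptotic loss of a shrinkage estimator. Theorem 2 removes normality from that step.

Let the data be $\Sigma^{1/2}X$, with $X$ as in Section 3. Suppose that $\Sigma-I$ is positive semidefinite of rank $k$ and that $\|\Sigma\|$ is bounded. The eigenvectors of $\Sigma$ are arbitrary. Let $\check\lambda_j$ and $v_j$ be the eigenvalues and eigenvectors of the sample covariance matrix. For a continuous bulk shrinker that is nondecreasing in $\lambda$, put
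$$\hat\Sigma_\eta=\sum_j\eta(\check\lambda_j,\gamma_N)v_jv_j^\top .$$
Its rank-aware version $\hat\Sigma_{\eta,k}$ replaces the coefficients with $j>k$ by $1$.

The nonzero $\check\lambda_j$ are eigenvalues of $n^{-1}X^\top\Sigma X$, which differs from $n^{-1}X^\top X$ by a matrix of rank at most $k$. Hence $\check\lambda_{j+k}\le\lambda_j$, with no need for rotational invariance. Under (8), Theorem 2(a) gives
$$\mathbb E\sum_{j>k}[\eta(\check\lambda_j,\gamma_N)-1]^q\to0. \tag{18}$$

Consider a loss whose values at $\hat\Sigma_\eta$ and $\hat\Sigma_{\eta,k}$ differ by at most the sum in (18) times a locally bounded function of $\|\Sigma\|$ and $\eta(\check\lambda_1,\gamma_N)$. This is the type of bound used by Donoho, Gavish and Johnstone (2018). Since $\check\lambda_1\le\|\Sigma\|\lambda_1=O_P(1)$, the difference between the two losses tends to zero in probability.

Similarly, if $t^4\mathbb P(|\xi|>t)\to0$, then the expected number of noise eigenvalues $\check\lambda_j$, $j>k$, above $\lambda_+$ has limit superior at most $c_0(1)<0.17$.

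## 5 Final remarks

Formula (2) reduces all the constants to the joint law of $(A,B)$, which does not depend on $\beta$. It is not an elementary closed form, and we do not know whether $c_0(\beta)$ has one for any $\beta$ other than $1$, $2$ and $4$. By (3), a closed form at $\beta$ would give one at $4/\beta$.

Theorem 2 is proved for real sample covariance matrices. We expect analogous criteria for complex entries and for Wigner matrices, but have not proved them here.

## References

Baslingker, J. (2026). Optimal upper tail estimates for the edge eigenvalues of β-ensembles. arXiv:2610.11239.

Desrosiers, P. and Forrester, P. J. (2006). Hermite and Laguerre β-ensembles: asymptotic corrections to the eigenvalue density. *Nuclear Phys. B* 743.

Ding, X. and Yang, F. (2018). A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. *Ann. Appl. Probab.* 28. arXiv:1607.06873.

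Donoho, D., Gavish, M. and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.

Drmota, M. and Gittenberger, B. (1997). On the profile of random trees. *Random Structures Algorithms* 10.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

Dumitriu, I. and Edelman, A. (2006). Global spectrum fluctuations for the β-Hermite and β-Laguerre ensembles via matrix models. *J. Math. Phys.* 47.

Forrester, P. J. (2012). Spectral density asymptotics for Gaussian and Laguerre β-ensembles in the exponentially small region. *J. Phys. A* 45.

Garsia, A. M. and Haglund, J. (2002). A proof of the $q,t$-Catalan positivity conjecture. *Discrete Math.* 256.

Gorin, V. and Shkolnikov, M. (2018). Stochastic Airy semigroup through tridiagonal matrices. *Ann. Probab.* 46. arXiv:1601.06800.

Gorin, V. and Zhang, L. (2026). Gaussian free field limit for the Airy$_\beta$ line ensemble. arXiv:2611.05852.

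Haglund, J. (2008). *The $q,t$-Catalan Numbers and the Space of Diagonal Harmonics.* AMS University Lecture Series 41.

Janson, S. (2007). Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. *Probab. Surveys* 4.

Johnstone, I. M. (2018). Tail sums of Wishart and GUE eigenvalues beyond the bulk edge. arXiv:1704.06398; journal version in *Aust. N. Z. J. Stat.* 60.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

Lee, J. O. and Yin, J. (2014). A necessary and sufficient condition for edge universality of Wigner matrices. *Duke Math. J.* 163.

Nikeghbali, A. (2026). Independent random variables, individual eigenvalues and spacings in beta ensembles. arXiv:2612.45702.

Ramírez, J., Rider, B. and Virág, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.

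Schnelli, K. and Xu, Y. (2023). Convergence rate to the Tracy–Widom laws for the largest eigenvalue of sample covariance matrices. *Ann. Appl. Probab.* 33. arXiv:2108.02728.

*Tail asymptotics of the Tracy–Widom β distribution to all orders.* Preprint, arXiv:2612.41254.
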